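\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\ssum}{\sideset{}{^\pm}\sum}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}
\title{Optimal Signal Detection in Arbitrary High-Dimensional Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the detection of a rank-one signal in a complex $p\times n$ data matrix that also contains white Gaussian receiver noise and an arbitrary, unknown interference matrix. Optimality results for covariance shrinkage in this problem assume i.i.d.\ snapshots and compare shrinkage filters with one another. We assume instead that the known steering vector and waveform are uniformly random and independent of the interference. We give a detector, computed from one singular value decomposition, whose false-alarm rate is exact at every size. For a fixed noise level and bounded amplitude, as $\min\{p,n\}\to\infty$, its detection rate matches the best that any detector can guarantee when told the singular values of the interference, the noise level and the signal energy. This holds uniformly over all interference matrices. When the aspect ratio and singular-value distribution have proper limits, the output signal-to-noise ratio per unit energy converges to the free Fisher information of that distribution. Optimality persists for signal energies $o(\min\{p,n\})$ provided the output signal-to-noise ratio stays bounded, and no detector has this property at energies of order $\max\{p,n\}$.
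\end{abstract}

\section{Introduction}

An array of $p$ sensors records $n$ snapshots, collected in a matrix $Y\in\C^{p\times n}$, and we must decide whether they contain a signal with known steering vector $\mu\in\C^p$ and known waveform $v\in\C^n$. Writing $(\cdot)'$ for the conjugate transpose, the hypotheses are
\begin{equation}\label{eq:hyp}
\begin{cases}
\mathcal H_0: & Y=N+\sigma W,\\
\mathcal H_1: & Y=N+\sigma W+a\mu v', \qquad (a\neq0),
\end{cases}
\end{equation}
where $N$ is interference, $\sigma W$ is receiver noise, and $a\in\C$ is unknown. For a unit vector $v$, the signal is confined to the test snapshot $Yv$, and $Y(I-vv')$ plays the role of training data.

The classical theory takes the columns of $N+\sigma W$ to be i.i.d.\ Gaussian with covariance $R$. The matched filter for known $R$ has output signal-to-noise ratio $|a|^2\mu'R^{-1}\mu$. If $n\gg p$, little is lost by substituting the sample covariance of the training data, as in the adaptive matched filter (AMF) and Kelly's test \cite{rmb,kelly,robey}.

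If $p$ and $n$ are comparable, one does better by modifying the sample eigenvalues \cite{lp,lw20}. For a uniformly random steering vector, Robinson, Malinas and Hero \cite{rmh} identify the Ledoit--Wolf rule as the asymptotically best such modification for the AMF, and they estimate its error rates. They assume i.i.d.\ snapshots generated from independent components with sixteen moments, a bounded and convergent population spectrum, and a limiting aspect ratio other than one. Later work optimizes the shrinkage function for Hotelling's test \cite{rl} and for regression \cite{krylov}, and gives finite-training limits for beamforming in parametric Gaussian models \cite{cheng}.

All of these results begin with a statistical model of the data. Yet interference may be correlated in time, nonstationary, impulsive or designed by an opponent, and then there need be no population covariance to estimate. This raises two questions. Does the optimal performance found in \cite{rmh} have a counterpart for a single, arbitrary matrix $N$? And can one detector attain it for all $N$ at once, when the competitors are not required to be shrinkage filters?

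In this paper we answer both questions affirmatively. We keep the random steering vector of \cite{rmh}, let the transmitter draw the waveform at random as well, and take the receiver noise to be Gaussian. Nothing is assumed about $N$ except that it does not depend on $\mu$, $v$ or $W$. Theorem~\ref{thm:main} gives an explicit detector with an exact false-alarm rate. For bounded amplitudes and every sequence of interference matrices, it asymptotically achieves the best detection rate that can be guaranteed from exact knowledge of their singular values. Theorem~\ref{thm:free} identifies the limiting signal-to-noise ratio, under proportional asymptotics, as a free Fisher information. In the Gaussian case of \cite{rmh} this is the optimal value found there, so abandoning that model costs nothing when it happens to be true. Theorem~\ref{thm:sharp} shows that the range of signal energies in Theorem~\ref{thm:main} cannot be enlarged when $p\asymp n$.

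Several ingredients come from earlier work. Estimating a score function and testing as if it were known goes back to H\'ajek \cite{hajek}, and exact calibration by spherical symmetry is in the spirit of L\"auter \cite{lauter}. Our score estimate is a smoothed form of the correction term in rotationally invariant matrix denoisers \cite{bun,troiani,pm}. Cauchy smoothing of such terms appears in \cite{bun,lw22}. Free Fisher information is due to Voiculescu \cite{voic}, its rectangular version to Benaych-Georges \cite{bg}, and its relation to asymptotic denoising error is discussed in \cite{pbm}. The main new tool is Proposition~\ref{prop:score}, a finite-size bound on the error of the score estimate that holds for \emph{every} $N$. It comes from Stein's identity and the positivity of a certain cubic form, and it uses no local law or spherical-integral asymptotics.

\section{Assumptions and Main Result}

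Let $p=p_n$, and write
\[
q=\min\{p,n\},\qquad m=\max\{p,n\},\qquad d=m-q .
\]
We usually omit the index $n$. Our assumptions on \eqref{eq:hyp} are as follows.
\begin{itemize}
\item[(H1)] $N$ is a nonrandom matrix in $\C^{p\times n}$.
\item[(H2)] $W$ has i.i.d.\ standard circular complex Gaussian entries, and $\sigma>0$ does not depend on $n$.
\item[(H3)] $\mu$ and $v$ are uniform on the unit spheres of $\C^p$ and $\C^n$, and $\mu,v,W$ are independent.
\item[(H4)] $q\ge2$, and $q\to\infty$ as $n\to\infty$.
\end{itemize}
There is no condition on the rank, norm or spectrum of $N$, or on $p/n$. Random interference independent of $(\mu,v,W)$ is covered by conditioning. Interference that depends on the waveform, such as its echo from clutter, is not covered.

A \emph{detector} is a measurable function $\psi(Y,\mu,v)\in[0,1]$, the probability of declaring $\mathcal H_1$. A detector designed for one particular $N$ could simply subtract it. We therefore compare detectors by what they guarantee over the \emph{orbit} $\mathcal O(N)$, the set of matrices with the same singular values as $N$.

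\begin{definition}
The guaranteed false-alarm and detection rates of $\psi$ are
\[
p_0(\psi,N)=\sup_{\tilde N\in\mathcal O(N)}\E_{\tilde N,0}\,\psi,\qquad
p_1(\psi,N,a)=\inf_{\tilde N\in\mathcal O(N),\ |\tilde a|=|a|}\E_{\tilde N,\tilde a}\,\psi .
\]
\end{definition}

Suppose $\psi$ is unchanged by unitary changes of basis in $\C^p$ and $\C^n$, applied jointly to $(Y,\mu,v)$, and by multiplication of $Y$ by a phase. Then the expectations above do not depend on $\tilde N$ or on the phase of $\tilde a$, so $p_0$ and $p_1$ are its actual rates at $N$. This applies to AMFs built from equivariant shrinkage estimators, and to the following detector.

\begin{definition}\label{def:det}
Let $Y=U\diag(s)V'$ be a thin singular value decomposition, with $0<s_1<\dots<s_q$ almost surely. Put $\phi(x)=x/(1+x^2)$ and
\[
h_i=\sum_{j=1}^q\big[\phi(s_i-s_j)+\phi(s_i+s_j)\big],\qquad g_i=\frac d{s_i}+h_i,\qquad G=U\diag(g)V'.
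\]
For $\alpha\in(0,1)$, the \emph{spectral score detector} $\hat\psi$ declares $\mathcal H_1$ when
\[
|T|^2>n\big(1-\alpha^{1/(n-1)}\big),\qquad\text{where}\quad T=\sqrt n\,\frac{\mu'Gv}{\|G'\mu\|}.
\]
\end{definition}

This detector uses none of $N$, $\sigma$, $a$. Its performance is governed by the following quantity. Norms of matrices are Frobenius norms throughout.

\begin{definition}\label{def:J}
Let $Y=Q_1NQ_2+\sigma W$, where $Q_1,Q_2$ are Haar unitary matrices and $Q_1,Q_2,W$ are independent. Set
\[
\Xi(Y)=\sigma^{-1}\E[W\mid Y],\qquad J=J(N)=\frac{\E\|\Xi(Y)\|^2}{pn}.
\]
\end{definition}

Jensen's inequality gives $J\le\sigma^{-2}$, with equality when $N=0$. Our main result is the following.

\begin{thm}\label{thm:main}
Assume (H1)--(H4). Let $N_n$ be any sequence of matrices, and let $a_n$ satisfy
\begin{equation}\label{eq:amp}
|a_n|^2=o(q),\qquad |a_n|^2J(N_n)=O(1).
\end{equation}
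(Both conditions are automatic if $a_n$ is bounded.) Let $Z$ be standard complex normal and $t=\log(1/\alpha)$.
\begin{itemize}
\item[(i)] (False-alarm rate) For every $n$ and $N$, the false-alarm rate of $\hat\psi$ is exactly $\alpha$, also conditionally on $\mu$.
\item[(ii)] (Detection rate) $p_1(\hat\psi,N_n,a_n)=\Pr\big[|Z+a_nJ^{1/2}|^2>t\big]+o(1)$. Moreover, $\hat J=\|g\|^2/(pn)$ satisfies $|a_n|^2(\hat J-J)\to0$ in probability under either hypothesis.
\item[(iii)] (Optimality) Let $\psi_n$ be any detectors, possibly designed using $N_n$, $\sigma$ and $|a_n|$. If $p_0(\psi_n,N_n)\le\alpha+o(1)$, then
\[
p_1(\psi_n,N_n,a_n)\le p_1(\hat\psi,N_n,a_n)+o(1).
\]
\end{itemize}
\end{thm}

Since the sequences are arbitrary, these conclusions are uniform over all $N$ and all $a$ in a bounded set. We make no claim about the power when $|a_n|^2J\to\infty$. The next theorem evaluates $J$.

\begin{thm}\label{thm:free}
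Assume (H1), (H2), (H4) and $q/m\to\gamma\in(0,1]$. Suppose the empirical distribution of the $2q$ numbers $\pm s_i(N_n+\sigma W)/\sqrt m$ converges weakly in probability to a nonrandom probability measure $\nu$. Then $\nu$ has a density $\rho\in L^3$, and $J(N_n)$ converges to the free Fisher information
\[
\Phi_\gamma(\nu)=\frac{4\pi^2}3\gamma^2\int\rho^3\,dx+(1-\gamma)^2\int x^{-2}\,d\nu ,
\]
where the second term is omitted if $\gamma=1$.
\end{thm}

The limit $\nu$ exists whenever the singular-value distribution of $N_n/\sqrt m$ converges \cite{ds}. Finally, the first condition in \eqref{eq:amp} is sharp when $p\asymp n$.

\begin{thm}\label{thm:sharp}
Assume (H1)--(H4) and $|a_n|^2/(\sigma^2m)\to K\in(0,\infty)$. Let $\psi_n$ be any detectors with false-alarm rate at most $\alpha$ for every $N$. Then there are matrices $N_n$ with $|a_n|^2J(N_n)=O(1)$, and detectors $\tilde\psi_n$ with $p_0(\tilde\psi_n,N_n)\le\alpha$, such that
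\[
\limsup_n p_1(\psi_n,N_n,a_n)\le\alpha<\liminf_n p_1(\tilde\psi_n,N_n,a_n).
\]
\end{thm}

\begin{rem}
The Gaussian case of \cite{rmh}, with $R\succeq\sigma^2I$, fits our model after the data are multiplied on the right by an independent Haar unitary. Let $F$ be the limiting sample eigenvalue distribution and $\delta$ the Ledoit--P\'ech\'e shrinkage function. If $p/n\to\gamma<1$, and $m_\nu$ denotes the boundary value of the Stieltjes transform of $\nu$, then
\[
1/\delta(x^2)=|(1-\gamma)/x-\gamma m_\nu(x)|^2 .
\]
Symmetry gives $\int x^{-1}\re m_\nu\,d\nu=0$, and $\int m_\nu^3\,dx=0$ gives $\int|m_\nu|^2d\nu=\frac{4\pi^2}3\int\rho^3$. Hence $\Phi_\gamma(\nu)=\int(1/\delta)\,dF$, which is the square of the bound for shrinkage filters in \cite[Proposition~4]{rmh}. The case $p>n$ is analogous, with the $x^{-2}$ term coming from the atom of $F$ at zero. The non-Gaussian models of \cite{rmh} are not in general special cases of ours.
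\end{rem}

\begin{rem}
The proof of Theorem~\ref{thm:main}(iii) uses only error rates averaged over the orbit, and the averaged problem is the same for all unit vectors $\mu,v$. No other choice of steering vector or waveform can therefore improve the guarantee.
\end{rem}

\section{Proofs}

Until the proofs of the theorems, $Y$ has the averaged null distribution of Definition~\ref{def:J}, and $H=\mu v'$ is independent of $Y$. The density of $Y$, which is smooth and positive, is denoted by $\varpi$. Gradients refer to the real inner product $\langle A,B\rangle=\re\mathrm{tr}(A'B)$. We put
\[
\Lambda=\E\|\Xi\|^2=pnJ .
\]
The letter $C$ denotes absolute constants, and $x\lesssim y$ means $x\le Cy$.

It is convenient to use signed indices. Put $s_{-i}=-s_i$, and let $\sum^\pm$ denote summation over $\{\pm1,\dots,\pm q\}$. Other sums are over positive indices. For a function $F=(F_1,\dots,F_q)$ of $s$, put $F_{-i}=-F_i$ and
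\[
F[i,j]=\frac{F_i-F_j}{s_i-s_j}\quad(i\ne j),\qquad F[i,i]=F[-i,-i]=\partial_iF_i\quad(i>0).
\]
Finally, let $k(x)=1/(1+x^2)$ and $k_{ij}=k(s_i-s_j)$. Note that $x\phi(x)=1-k(x)$ and $\phi^2\le k$.

Our first goal is to show that $G$ is close to $\Xi$. We begin with two standard calculations; compare \cite{cst}.

\begin{lem}\label{lem:structure}
We have $\Xi=-\frac12\nabla\log\varpi=U\diag(\xi)V'$, where $\xi$ is a smooth, Lipschitz, $\mathbb R^q$-valued function of $s$. If $p\le n$ and a matrix $X$ is written in full singular bases of $Y$, then
\begin{align}
\langle X,\nabla\Xi\,X\rangle={}&\sum_{i,j\le p}\partial_j\xi_i\,\re X_{ii}\,\re X_{jj}+\sum_{i\le p<j}\frac{\xi_i}{s_i}|X_{ij}|^2\nonumber\\
&+\frac14\sum_{\substack{i,j\le p\\ i\ne j}}\xi[i,j]\,|X_{ij}+\bar X_{ji}|^2+\frac14\sum_{i,j\le p}\xi[i,-j]\,|X_{ij}-\bar X_{ji}|^2 .\label{eq:hess}
\end{align}
For all $p,n$ we have $(\partial_j\xi_i)\preceq\sigma^{-2}I$, and $\xi[i,j]\le\sigma^{-2}$ for all signed $i,j$. In particular $\xi_i\le\sigma^{-2}s_i$ for $i>0$.
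\end{lem}

\begin{proof}
Let $\tilde N=Q_1NQ_2$. Differentiating under the integral gives $-\frac12\nabla\log\varpi=\sigma^{-2}(Y-\E[\tilde N\mid Y])=\Xi$ and
\[
\nabla\Xi=\sigma^{-2}I-2\sigma^{-4}\mathrm{Cov}(\tilde N\mid Y)\preceq\sigma^{-2}I .
\]
This derivative is bounded because $\tilde N$ is bounded.

By transposition assume $p\le n$, and by invariance assume $Y=[\diag(s)\ \ 0]$. The tangent space to the orbit of $Y$ consists of the matrices $X=AY+YB$ with $A,B$ skew-Hermitian. For these, $X_{ij}=s_iB_{ij}$ when $j>p$, and for $i,j\le p$,
\[
X_{ij}+\bar X_{ji}=(s_i-s_j)(B_{ij}-A_{ij}),\qquad X_{ij}-\bar X_{ji}=(s_i+s_j)(A_{ij}+B_{ij}).
\]
So the tangent space is the orthogonal complement of the real diagonal matrices. As $\varpi$ is constant on orbits, $\Xi$ is real diagonal. Equivariance gives $\nabla\Xi\,(AY+YB)=A\Xi+\Xi B$, whose entries obey the same formulas with $\xi$ in place of $s$. This proves \eqref{eq:hess}. The inequalities follow by applying $\nabla\Xi\preceq\sigma^{-2}I$ to each component, and the last one is the case $j=-i$.
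\end{proof}

\begin{lem}\label{lem:stein}
Let $F$ be smooth on $\mathbb R^q$, with values and first derivatives of polynomial growth, or let $F_i=d/s_i$. Then
\begin{align}
\E\langle\xi,F\rangle&=\E\Big[\frac14\ssum_{i,j}F[i,j]+d\sum_i\frac{F_i}{s_i}\Big],\label{eq:stein1}\\
\E\langle\xi-g,F\rangle&=\frac14\,\E\ssum_{i,j}k_{ij}F[i,j].\label{eq:stein2}
\end{align}
\end{lem}

\begin{proof}
On $\{0<s_1<\dots<s_q\}$ the density of $s$ is proportional to $\varpi\prod_is_i^{2d+1}\prod_{i<j}(s_i^2-s_j^2)^2$. Its logarithmic derivative in $s_i$ is
\[
-2\xi_i+\frac{2d+1}{s_i}+2\sum_{j\ne i}\Big(\frac1{s_i-s_j}+\frac1{s_i+s_j}\Big).
\]
The product of this density with $F_i$ is smooth up to the boundary, vanishes there, and has Gaussian decay. Integrating by parts and summing over $i$ gives \eqref{eq:stein1}. Since $\phi$ is odd,
\begin{equation}\label{eq:hF}
\langle h,F\rangle=\frac14\ssum_{i,j}(F_i-F_j)\phi(s_i-s_j)=\frac14\ssum_{i,j}(1-k_{ij})F[i,j].
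\end{equation}
Subtraction gives \eqref{eq:stein2}.
\end{proof}

We will take $F=\xi-g$ in \eqref{eq:stein2}. Lemma~\ref{lem:structure} bounds the contribution of $\xi$ from above. The contribution of $h$ is a cubic form that can be large, and the next lemma shows that it has the favorable sign. Define
\[
P(x)=\frac1{2\pi(x^2+1/4)},\qquad f(x)=\ssum_iP(x-s_i),\qquad \mathcal I=\int f^3\,dx,\qquad w=\mathcal I^{1/3},
\]
and put
\begin{equation}\label{eq:D}
D=\frac{2\pi^2}3\,\mathcal I-4\|h\|^2 .
\end{equation}

\begin{lem}\label{lem:cubic}
For every $0<s_1<\dots<s_q$ the following hold.
\begin{itemize}
\item[(i)] $D\ge0$ and $\sum^\pm_{i,j}k_{ij}h[i,j]\ge D-4q$.
\item[(ii)] $\sum^\pm_{i,j}k_{ij}\lesssim(q\mathcal I)^{1/2}$ and $\sup_x\sum^\pm_ik(x-s_i)^{1/2}\lesssim w$. In particular $|h_i|\lesssim w$, $\|f\|_\infty\lesssim w$ and $w\gtrsim1$.
\item[(iii)] $|\partial_iw|\lesssim1$ and $\|\nabla_s\mathcal I\|\lesssim\mathcal I^{5/6}$.
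\end{itemize}
\end{lem}

\begin{proof}
For signed indices $i,j,l$ let
\[
\Pi=k_{ij}k_{il}k_{jl},\qquad S=(s_i-s_j)^2+(s_i-s_l)^2+(s_j-s_l)^2 ,
\]
and put $A_0=\sum^\pm_{i,j,l}\Pi$ and $A_1=\sum^\pm_{i,j,l}S\Pi$. A residue computation gives
\begin{equation}\label{eq:triple}
\pi^2\int P(x-s_i)P(x-s_j)P(x-s_l)\,dx=\frac{6+S}4\,\Pi ,
\end{equation}
so $\pi^2\mathcal I=(6A_0+A_1)/4$.

Write $y=s_i-s_l$ and $z=s_j-s_l$. Averaged over the cyclic permutations of $(i,j,l)$, the quantities $yz$, $(y-z)^2$ and $yz(y-z)^2$ become $S/6$, $S/3$ and $0$. Since $k(y)k(z)=(1+(y-z)^2)\Pi$, it follows that
\[
2\|h\|^2=\ssum_{i,j,l}yz\,k(y)k(z)=\frac{A_1}6,\qquad \ssum_l\Big(\ssum_ik_{il}\Big)^2=A_0+\frac{A_1}3 .
\]
In particular $D=A_0-A_1/6$.

Now $P$ is a probability density and $P*P=k/\pi$. Jensen's inequality therefore gives
\begin{equation}\label{eq:jensen}
\ssum_l\Big(\ssum_ik_{il}\Big)^2=\pi^2\ssum_l\big((P*f)(s_l)\big)^2\le\pi^2\ssum_l(P*f^2)(s_l)=\pi^2\mathcal I .
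\end{equation}
This reads $A_0+A_1/3\le(6A_0+A_1)/4$, which is equivalent to $D\ge0$.

The divided difference of $\phi$ at $(y,z)$ is $(1-yz)k(y)k(z)$. So for $i\ne j$ we have $k_{ij}h[i,j]=\sum^\pm_l(1-yz)\Pi$. For $i=j$ the same formula holds with the additional term $\phi'(2s_i)-1\ge-2$, which comes from $l=\pm i$. Since $\sum^\pm_{i,j,l}(1-yz)\Pi=D$, part (i) follows.

The first bound in (ii) follows from \eqref{eq:jensen} and Cauchy--Schwarz. For the second, note that $k^{1/2}\lesssim k^{1/2}*P$, so the sum is at most
\[
C(k^{1/2}*f)(x)\le C\|k^{1/2}\|_{3/2}\|f\|_3\lesssim w .
\]

For (iii), $|P'|\le2P$ gives
\[
|\partial_i\mathcal I|\le12(P*f^2)(s_i)\lesssim w^2 .
\]
Hence $|\partial_iw|\lesssim1$. By Jensen's inequality we also get $\|\nabla_s\mathcal I\|^2\lesssim\int f^5\lesssim w^2\mathcal I$.
\end{proof}

We can now prove the main estimate. It involves the following empirical version of free Fisher information:
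\[
\hat\Phi(Y)=\frac{\pi^2}6\,\mathcal I+\sum_i\frac{d^2}{\max\{s_i,1\}^2}.
\]

\begin{prop}\label{prop:score}
Let $p,n,N,\sigma$ be arbitrary. Suppose $\max\{1,\sigma^{-2}\}\le\kappa\le q$ and $L\ge\max\{\Lambda,\kappa^2q\}$, and put $\epsilon=\kappa^2q/L$. Then
\begin{itemize}
\item[(i)] $\E\|\xi-g\|^2\lesssim\epsilon^{1/9}L$, $\ \E\mathcal I\lesssim L$, and $\E\sum^\pm_{i,j}k_{ij}\lesssim\epsilon^{1/2}L$;
\item[(ii)] $\E\max_i(d/s_i+|h_i|)^2\lesssim\kappa d+\epsilon^{1/9}L$;
\item[(iii)] $\E\big|\|\xi\|^2-\hat\Phi\big|+\E\sum_id/s_i^2\lesssim\epsilon^{1/18}L$.
\end{itemize}
\end{prop}

\begin{proof}
Write $r=\xi-g$, $M=\sum_ik(s_i)$ and $\bar{\mathcal I}=\E\mathcal I$. The last is finite because $\mathcal I\lesssim q^3$. For $F_i=d/s_i$ we have $F[i,j]=-d/(s_is_j)$ for all signed $i,j$, and these numbers sum to zero. By \eqref{eq:hF} and the identity $k(x-y)-k(x+y)=4xy\,k(x-y)k(x+y)$,
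\[
B:=\sum_i\frac{d\,h_i}{s_i}=\frac d4\ssum_{i,j}\frac{k_{ij}}{s_is_j}=2d\sum_{i,j}k(s_i-s_j)k(s_i+s_j).
\]
Thus $0\le B\lesssim dMw$ by Lemma~\ref{lem:cubic}(ii), and
\begin{equation}\label{eq:gnorm}
\|g\|^2=\sum_i\frac{d^2}{s_i^2}+2B+\|h\|^2 .
\end{equation}
Taking $F=r$ in \eqref{eq:stein2}, and using $\xi[i,j]\le\kappa$ and Lemma~\ref{lem:cubic}(i), we obtain
\begin{equation}\label{eq:key}
\E\|r\|^2+\frac14\E D\le\frac\kappa4\,\E\ssum_{i,j}k_{ij}+q+\E B .
\end{equation}

To bound $\E B$, take $F_i=w\phi(s_i)$ in \eqref{eq:stein1}. Since $\sum^\pm_{i,j}(1-s_is_j)k(s_i)k(s_j)=4M^2$,
\[
\E\big[w(M^2+dM)\big]=\E\Big[w\sum_i\xi_i\phi(s_i)\Big]-\frac12\E\sum_i\phi(s_i)\,\partial_iw .
\]
The last term is at most $C\,\E w$ in absolute value by Lemma~\ref{lem:cubic}. Lemma~\ref{lem:structure} gives $\xi_i\le(\kappa s_i)^{1/3}|\xi_i|^{2/3}$, and $x^{1/3}\phi(x)\le k(x)^{1/3}$ for $x>0$. Hence H\"older's inequality gives
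\[
\sum_i\xi_i\phi(s_i)\le\kappa^{1/3}\|\xi\|^{2/3}\Big(\sum_ik(s_i)^{1/2}\Big)^{2/3}\lesssim\kappa^{1/3}\|\xi\|^{2/3}w^{2/3}.
\]
Applying H\"older's inequality once more,
\begin{equation}\label{eq:edge}
\E\big[w(M^2+dM)\big]\lesssim\kappa^{1/3}\Lambda^{1/3}\bar{\mathcal I}^{5/9}+\bar{\mathcal I}^{1/3}.
\end{equation}

Let $y=\bar{\mathcal I}/L$. Each of $1/L$, $q/L$ and $\kappa^3/L$ is at most $\epsilon\le1$. So \eqref{eq:key}, \eqref{eq:edge} and Lemma~\ref{lem:cubic}(ii) give
\begin{equation}\label{eq:all}
\E\big[\|r\|^2+D+B+w(M^2+dM)\big]\lesssim\epsilon^{1/9}L\,(1+y^{5/9}).
\end{equation}
On the other hand, \eqref{eq:D} and \eqref{eq:gnorm} give
\[
\mathcal I\lesssim D+\|g\|^2\lesssim D+\|r\|^2+\|\xi\|^2 .
\]
Therefore $y\lesssim1+y^{5/9}$, and so $y\lesssim1$. This proves (i).

For (ii), the relation $d/s_i=\xi_i-r_i-h_i$ gives
\begin{equation}\label{eq:small}
d/s_i\le\kappa s_i+|r_i|+Cw .
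\end{equation}
At least one of $d/s_i$ and $\kappa s_i$ is at most $\sqrt{\kappa d}$. In either case $d/s_i+|h_i|\le\sqrt{\kappa d}+\|r\|+Cw$. Since $\E w^2\lesssim L^{2/3}\le\epsilon^{1/3}L$, part (ii) follows.

For (iii), at most $2M$ of the $s_i$ are less than $1$, so \eqref{eq:small} gives
\[
B_1:=\sum_{i:\,s_i<1}\frac{d^2}{s_i^2}\lesssim\kappa^2q+\|r\|^2+Mw^2 .
\]
Here $\E[Mw^2]\le(\E[wM^2])^{1/2}\bar{\mathcal I}^{1/2}$, so $\E B_1\lesssim\epsilon^{1/18}L$ by \eqref{eq:all}. From \eqref{eq:D} and \eqref{eq:gnorm}, and because $d$ is an integer,
\[
\big|\|g\|^2-\hat\Phi\big|\le B_1+2B+D/4,\qquad \sum_i\frac d{s_i^2}\le B_1+2dM .
\]
Finally, (i) and Cauchy--Schwarz give $\E\big|\|\xi\|^2-\|g\|^2\big|\lesssim\epsilon^{1/18}L$. Combining these bounds with \eqref{eq:all} and $w\gtrsim1$ proves (iii).
\end{proof}

Next we show that $T$ is asymptotically the normalized score, and that the log-likelihood has asymptotically constant curvature in the signal direction.

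\begin{prop}\label{prop:curv}
Assume (H1)--(H4) and $\Lambda/m\to\infty$. Then
\begin{itemize}
\item[(i)] $\|\xi\|^2/\Lambda$, $\|g\|^2/\Lambda$ and $\langle\xi,g\rangle/\Lambda$ converge to $1$ in $L^1$;
\item[(ii)] $T-J^{-1/2}\mu'\Xi v\to0$ in probability;
\item[(iii)] $\E\big|\langle H,\nabla\Xi\,H\rangle-J\big|=o(J)$.
\end{itemize}
\end{prop}

\begin{proof}
For large $n$, Proposition~\ref{prop:score} applies with $\kappa=\max\{1,\sigma^{-2}\}$ and $L=\Lambda$. Here $\epsilon\to0$ and $d=o(\Lambda)$. In particular $\Gamma:=\max_i(d/s_i+|h_i|)$ satisfies $\E\Gamma^2=o(\Lambda)$.

(i) We use the Gaussian $L^1$ Poincar\'e inequality \cite{pisier}: $\E|F(W)-\E F(W)|\le C\,\E\|\nabla F(W)\|$ for Lipschitz $F$. The variable $\hat\Phi(Y)$ has the law of $\hat\Phi(N+\sigma W)$. The function $\hat\Phi$ is Lipschitz, and its gradients in $Y$ and in $s$ have the same norm almost everywhere. By Lemma~\ref{lem:cubic}(iii), that norm is at most $C\mathcal I^{5/6}+2\Gamma\hat\Phi^{1/2}$, which has expectation $o(\Lambda)$. Hence $\E|\hat\Phi-\E\hat\Phi|=o(\Lambda)$. Proposition~\ref{prop:score}(iii) now gives the claim for $\|\xi\|^2$, and $\E\|\xi-g\|^2=o(\Lambda)$ gives the other two.

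(ii) Write $\mu=x/\|x\|$ with $x$ standard complex Gaussian. Given $Y$, the variable $\|G'x\|^2$ has mean $\|g\|^2$ and variance $\sum_ig_i^4\le\Gamma^2\|g\|^2$. So $p\|G'\mu\|^2/\Lambda\to1$ in probability. It remains to note that $\E|\mu'\Xi v|^2=J$ and
\[
J^{-1}\E|\mu'(\Xi-G)v|^2=\Lambda^{-1}\E\|\xi-g\|^2\to0 .
\]

(iii) By transposition assume $p\le n$. Split the quadratic form \eqref{eq:hess} as $\mathcal A+\mathcal B$. Here $\mathcal B$ consists of the first sum, together with the last two sums with their terms multiplied by $k_{ij}$ and $k_{i,-j}$ respectively.

Let $\mathcal B_0$ be the form $\mathcal B$ with $\xi$ replaced by $\kappa s$. Then $\mathcal B_0\ge0$, and $\mathcal B\le\mathcal B_0$ by Lemma~\ref{lem:structure}. Hence $|\mathcal B|\le2\mathcal B_0-\mathcal B$. The real coordinates of $H$ are uncorrelated with variance $1/(2pn)$. Using \eqref{eq:stein2} with $F=\xi$,
\[
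pn\,\E\mathcal B(H)=\frac14\E\ssum_{i,j}k_{ij}\xi[i,j]=\E\langle\xi-g,\xi\rangle=o(\Lambda).
\]
Similarly $pn\,\E\mathcal B_0(H)=\frac\kappa4\E\sum^\pm_{i,j}k_{ij}=o(\Lambda)$. Thus $\E|\mathcal B(H)|=o(J)$.

The remaining form is $\mathcal A(X)=\sum_i\xi_i\Theta_i$, where
\[
\Theta_i=\frac1{s_i}\sum_{j>p}|X_{ij}|^2+\frac12\sum_{j\le p}\Big[\phi(s_i-s_j)|X_{ij}+\bar X_{ji}|^2+\phi(s_i+s_j)|X_{ij}-\bar X_{ji}|^2\Big].
\]
Take $X=xy'$, with $x,y$ independent standard complex Gaussian vectors whose directions are $\mu,v$. Their norms are independent of their directions, so $\E[\mathcal A(X)\mid Y,H]=pn\,\mathcal A(H)$. It therefore suffices to show that $\E|\mathcal A(X)-\Lambda|=o(\Lambda)$. In the singular bases,
\[
|X_{ij}\pm\bar X_{ji}|^2=|x_i|^2|y_j|^2+|y_i|^2|x_j|^2\pm2\re(x_i\bar y_i\,x_j\bar y_j).
\]
Replacing the factors $|x_j|^2$, $|y_j|^2$, $x_j\bar y_j$ by their means turns $\Theta_i$ into
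\[
\Theta_i^0=|x_i|^2\frac d{s_i}+\frac{|x_i|^2+|y_i|^2}2\,h_i .
\]
The difference $\Theta_i-\Theta_i^0$ is a sum of boundedly many products. In each product, one factor has bounded fourth moment. The other is a weighted sum over $j$ of independent centered variables with bounded fourth moments, so its $L^4$ norm is at most $C$ times the Euclidean norm of the weights. Since $\phi^2\le k$,
\[
\E\big[(\Theta_i-\Theta^0_i)^2\mid Y\big]\lesssim\frac d{s_i^2}+\ssum_jk_{ij}.
\]
Cauchy--Schwarz and Proposition~\ref{prop:score} now give $\E|\sum_i\xi_i(\Theta_i-\Theta_i^0)|=o(\Lambda)$. Given $Y$, the $\Theta_i^0$ are independent, so $\sum_i\xi_i\Theta_i^0$ has mean $\langle\xi,g\rangle$ and standard deviation at most $C\Gamma\|\xi\|$. Since $\E[\Gamma\|\xi\|]=o(\Lambda)$, part (i) completes the proof.
\end{proof}

Proposition~\ref{prop:curv} controls the curvature only under the null hypothesis. Our last lemma shows that this is enough for local asymptotic normality.

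\begin{lem}\label{lem:lan}
For each $n$, let $Y$ have a smooth positive density $\varpi$ on a Euclidean space, and let $e$ be an independent random vector. Put $\zeta=-\langle e,\nabla\log\varpi\rangle$ and $\dot\zeta=\langle e,\nabla\zeta\rangle$. Suppose $\zeta(Y)$ is bounded in probability and $\E|\dot\zeta(Y)-b|\to0$ for a bounded sequence of constants $b=b_n$. Then
\[
\log\frac{\varpi(Y-e)}{\varpi(Y)}=\zeta(Y)-\frac b2+o_P(1).
\]
\end{lem}

\begin{proof}
Fix a smooth compactly supported function $\chi$ on $\mathbb R$. For $\tau\in[0,1]$ set
\[
\omega_\tau(y)=\zeta(y-\tau e)+b\tau,\qquad u_\tau(y)=\chi(\omega_\tau)\exp(-\tau\omega_\tau+b\tau^2/2)\,\varpi(y-\tau e).
\]
Since $\partial_\tau\log\varpi(y-\tau e)=\omega_\tau-b\tau$,
\[
\partial_\tau u_\tau=\big(\chi'(\omega_\tau)-\tau\chi(\omega_\tau)\big)\exp(-\tau\omega_\tau+b\tau^2/2)\,\big(b-\dot\zeta(y-\tau e)\big)\,\varpi(y-\tau e).
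\]
The product of the first two factors is uniformly bounded, so $\E\int|u_1-u_0|\,dy\to0$. Write $\ell=\varpi(Y-e)/\varpi(Y)$, and evaluate $\omega_1$ and $\zeta$ at $Y$. We have shown that
\[
\chi(\omega_1)\exp(-\omega_1+b/2)\,\ell=\chi(\zeta)+o_P(1).
\]
Choose $\chi=1$ on $[-A-1,A+1]$, and apply this relation to both $\chi(x)$ and $x\chi(x)$. On the event $|\zeta|\le A$, dividing the two relations gives $\omega_1=\zeta+o_P(1)$. The first relation then gives $\log\ell=\zeta-b/2+o_P(1)$ on that event. Let $A\to\infty$.
\end{proof}

We are ready to prove the three theorems.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider (i). We have $g_q>0$, and $Y$ has a density, so $G'\mu\ne0$ almost surely for each $\mu$. Under $\mathcal H_0$, the waveform $v$ is independent of $(Y,\mu)$. Given $(Y,\mu)$, the statistic $T/\sqrt n$ is therefore distributed as one coordinate of a uniform unit vector in $\C^n$:
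\begin{equation}\label{eq:beta}
\Pr[|T|^2>x\mid Y,\mu]=(1-x/n)^{n-1},\qquad 0\le x\le n .
\end{equation}
This proves (i). It also shows that, under $\mathcal H_0$, $T$ is uniformly sub-Gaussian and converges in law to $Z$.

For (ii) and (iii), it suffices to treat subsequences along which $aJ^{1/2}\to c\in\C$. Let $\E$ again refer to the averaged null law. The likelihood ratio of the orbit-averaged alternative with amplitude $e^{\mathrm i\theta}a$ is
\[
\ell_\theta=\varpi(Y-e^{\mathrm i\theta}aH)/\varpi(Y).
\]
Every detector satisfies
\begin{equation}\label{eq:avg}
\E\psi\le p_0(\psi,N),\qquad p_1(\psi,N,a)\le\frac1{2\pi}\int_0^{2\pi}\E[\psi\ell_\theta]\,d\theta .
\end{equation}
By invariance both are equalities for $\hat\psi$, and averaging over the orbit does not change the law of $\hat J$ under either hypothesis. The score in the direction $e^{\mathrm i\theta}aH$ is
\[
\zeta=2\re\big(e^{-\mathrm i\theta}\bar a\,\mu'\Xi v\big),\qquad \E\zeta^2=2|a|^2J .
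\]

Suppose first that $c=0$. Integrating the derivative of $\varpi$ along a segment gives $\E|\ell_\theta-1|\le\E|\zeta|\to0$, uniformly in $\theta$. By \eqref{eq:avg}, this proves (iii) and the formula in (ii). Proposition~\ref{prop:score}(i) with $\kappa=\max\{1,\sigma^{-2}\}$ gives $\E\|g\|^2=O(\Lambda+q)$. Hence $|a|^2\E\hat J=O(|a|^2J+|a|^2/m)\to0$, which proves the rest of (ii).

Now suppose $c\ne0$. Then
\[
\Lambda/m=|a|^2J\cdot q/|a|^2\to\infty
\]
by \eqref{eq:amp}, so Proposition~\ref{prop:curv} applies. As $e^{\mathrm i\theta}H$ has the law of $H$, part (iii) of that proposition verifies the hypothesis of Lemma~\ref{lem:lan} with $b=2|a|^2J$. Using part (ii) as well, we find that $\ell_\theta-\tilde\ell_\theta\to0$ in probability, where
\[
\tilde\ell_\theta=\exp\big(2\re(e^{-\mathrm i\theta}\bar cT)-|c|^2\big).
\]
By \eqref{eq:beta}, $\tilde\ell_\theta$ is uniformly integrable and $\E\tilde\ell_\theta\to1$. Since $\ell_\theta\ge0$ has mean one,
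\begin{equation}\label{eq:L1}
\E|\ell_\theta-\tilde\ell_\theta|=2\E(\tilde\ell_\theta-\ell_\theta)^++1-\E\tilde\ell_\theta\to0 .
\end{equation}
It follows that $p_1(\hat\psi,N,a)=\E[\hat\psi\tilde\ell_0]+o(1)\to\Pr[|Z+c|^2>t]$. Proposition~\ref{prop:curv}(i) gives $\hat J/J\to1$ in probability under the null. The same holds under the alternative because $\ell_0$ is uniformly integrable. This proves (ii).

By \eqref{eq:avg}, \eqref{eq:L1} and dominated convergence in $\theta$, every detector satisfies
\[
p_1(\psi,N,a)\le\E[\psi\bar\ell]+o(1),\qquad \bar\ell=e^{-|c|^2}I_0(2|c||T|),
\]
with equality for $\hat\psi$. Here $I_0$ is the modified Bessel function, which is increasing on $[0,\infty)$. Let $\lambda_n$ be the value of $\bar\ell$ at the threshold of $\hat\psi$; this sequence is bounded. Pointwise, $(\hat\psi-\psi_n)(\bar\ell-\lambda_n)\ge0$. Therefore
\[
\E[\psi_n\bar\ell]\le\E[\hat\psi\bar\ell]+\lambda_n(\E\psi_n-\alpha)\le\E[\hat\psi\bar\ell]+o(1),
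\]
which proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Both $J$ and $\Phi_\gamma$ are homogeneous of degree $-2$ under rescaling of $Y$, so assume $\sigma=1$. Fix $0<\eta<\sqrt\gamma$ and put $\kappa=\eta^2m$, so that $1\le\kappa\le q$ for large $n$. The matrix $Y/\sqrt\kappa$ has noise variance $1/\kappa$, and its value of $\Lambda$ is $\kappa pnJ\le\kappa pn$. Apply Proposition~\ref{prop:score}(iii) to it with $L=\kappa pn$, so that $\epsilon=\eta^2$. This gives
\[
\Big|J-\frac{\E\hat\Phi(Y/\sqrt\kappa)}{\kappa pn}\Big|\le C\eta^{1/9}.
\]
Let $\nu_n$ be the empirical distribution in the theorem, and let $P_\eta(x)=\eta^{-1}P(x/\eta)$. A change of variables gives
\[
\frac{\hat\Phi(Y/\sqrt\kappa)}{\kappa pn}=\frac{4\pi^2}3\frac{q^2}{m^2}\int(P_\eta*\nu_n)^3\,dx+\frac{d^2}{m^2}\int\frac{d\nu_n(x)}{\max\{|x|,\eta\}^2}.
\]
Both integrals are bounded, weakly continuous functions of $\nu_n$; for the first, use \eqref{eq:triple}. So the expectation converges to the same expression with $\nu$, $\gamma$, $1-\gamma$ in place of $\nu_n$, $q/m$, $d/m$.

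Now let $\eta\downarrow0$. The second integral increases to $\int x^{-2}d\nu$. The first stays bounded because $J\le1$. By weak compactness in $L^3$, $\nu$ therefore has a density $\rho\in L^3$, and then $P_\eta*\rho\to\rho$ in $L^3$. Hence $\limsup J$ and $\liminf J$ both equal $\Phi_\gamma(\nu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
By rescaling assume $\sigma=1$. Let $U_i,V_i$ be the singular vectors of $Y$. A detector that knows the singular values of $N$ can compute
\[
\tilde T=\sqrt{2m}\sum_i\big(s_i(Y)-s_i(N)\big)z_i,\qquad z_i=\mu'U_iV_i'v .
\]
The law of $|\tilde T|$ depends only on $\mathcal O(N)$ and $|a|$.

Fix $n$, let $N_0$ have distinct positive singular values, and take $N=\lambda N_0$ with $\lambda\to\infty$. First-order perturbation of simple singular values shows that $\tilde T$ converges almost surely to
\[
\tilde T_\infty=\sqrt{2m}\sum_i\big(\omega_i+\re(a\bar z_i)\big)z_i .
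\]
Here the $z_i$ are formed from the singular vectors of $N_0$, and the $\omega_i$ are i.i.d.\ real Gaussians of variance $1/2$, independent of the $z_i$. The law of $\tilde T_\infty$ does not depend on $N_0$, and that of $|\tilde T_\infty|$ has no atoms.

As $n\to\infty$, the law of large numbers gives $m\sum_i|z_i|^2\to1$ and $m\sum_iz_i^2\to0$ in probability. Thus $\tilde T_\infty-a/\sqrt{2m}$ converges in law to $Z$, both for $a=0$ and for $a=a_n$. Choose $t'>\log(1/\alpha)$ and $\beta>\alpha$ such that
\[
\Pr\big[|Z+\sqrt{K/2}|^2>t'\big]>\beta ,
\]
and let $\tilde\psi$ declare $\mathcal H_1$ when $|\tilde T|^2>t'$. For all large $n$, every such $N_0$, and all $\lambda$ sufficiently large depending on $n$ and $N_0$,
\begin{equation}\label{eq:good}
p_0(\tilde\psi,\lambda N_0)\le\alpha,\qquad p_1(\tilde\psi,\lambda N_0,a_n)\ge\beta,\qquad \E\hat\Phi(\lambda N_0+W)\le q .
\end{equation}
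The last inequality holds because $\hat\Phi$ is bounded for fixed $n$ and tends to $q/2$ by \eqref{eq:triple}. Together with Proposition~\ref{prop:score}(iii) for $\kappa=1$ and $L=\max\{\Lambda,q\}$, it gives $\Lambda\le q+Cq^{1/18}L^{17/18}$. Hence $\Lambda\lesssim q$, that is, $J\lesssim1/m$.

Finally, draw $N_0$ with i.i.d.\ standard complex Gaussian entries. Then $\lambda N_0+W$ is white Gaussian noise of variance $\lambda^2+1$, and adding the signal changes its law by at most $|a_n|/\lambda$ in total variation. So the detection rate of $\psi_n$, averaged over $N_0$, is at most $\alpha+|a_n|/\lambda$. For fixed large $n$, the probability of \eqref{eq:good} tends to one as $\lambda\to\infty$. Hence some $N_n=\lambda N_0$ satisfies both \eqref{eq:good} and $p_1(\psi_n,N_n,a_n)\le\alpha+1/n$, as required.
\end{proof}

\end{document}
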